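# Analytic Centers and Hierarchies of Repelling Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caron, Greenberg and Holder proved that the analytic center of a fixed polytope converges when the common weight on one set of inequalities tends to infinity. We strengthen this limit theorem to an explicit inequality that covers all weights. The positive weights are compactified by hierarchies of repelling inequalities, and the center is Lipschitz on this compactification in a square root metric. The inequality allows lower dimensional polytopes, any feasible change of the right-hand side, and any small change of the matrix that creates no new positive circuit. For strictly feasible data, the circuit condition is also necessary for convergence to be uniform in the weights.

We then let the matrix, the right-hand side and the positive weights be real analytic in a parameter $t$, with weights allowed to vanish at $t=0$. If the polytopes are nonempty and bounded for small $t\ge 0$, the center is a convergent power series in $\sqrt t$ for small $t>0$. This requires no condition on circuits, rank or dimension, and we determine exactly when the square root is needed.

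**Keywords:** polyhedral theory, analytic center, repelling path, sensitivity analysis, circuits, Puiseux series, strict complementarity

## 1 Introduction

In 1986, Sonnevend [21] proposed the analytic center as a basis for linear programming algorithms. Renegar's method [19] moves this center toward optimality with a heavily weighted objective cut. Caron, Greenberg and Holder [5] allowed any set $I$ of inequalities to do the pushing. They gave weight $1+\mu$ to the members of $I$ and weight 1 to the others, and called the resulting curve a *repelling path*. Their main result [5, Theorem 3.2] is that, as $\mu\to\infty$, the path converges to the analytic center of the set on which the barrier for $I$ is maximized. The theorem concerns fixed data and two levels of weights, and it gives no rate.

More is known for the central path of a linear program, which is the case of one repelling inequality. Güler [9] found the limits of its derivatives. Holder, Sturm and Zhang [12] showed that it shifts uniformly with the right-hand side, and Holder [11] characterized its convergence under simultaneous changes of the cost and right-hand side. For sufficient linear complementarity problems, Stoer and Wechs [22] proved that interior point paths are analytic at their limit in the square root of the path parameter. In these works the constraint matrix is fixed and the barrier weights vanish at one common rate.

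Algebraic methods reach other degenerations. They give the orders of magnitude of the slacks, either for equal weights and varying data [2] or for fixed data and weights with generic orders [1, 3]. They also show that broad classes of central paths become analytic after a substitution $t=\tau^p$, where $p$ depends on the problem [4, 17].

This paper has two main results. The first, Theorem 3.1, bounds the distance between two weighted centers by a quantity that stays finite however the weights degenerate. For a fixed matrix, or one that changes without creating positive circuits, it gives the limit and an error bound whenever the ratios of the weights converge in $[0,\infty]$. The second, Theorem 5.1, shows that $p=2$ suffices along every analytic arc of polytopes and weights. The weights may vanish to different orders, and the dimension of the polytope may jump at the limit. To our knowledge, neither result was previously known.

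Section 2 fixes notation, and Section 3 proves the first main result. Section 4 shows that its convergence conditions are necessary and that its rate is best possible. Section 5 proves the second main result. The same argument extends the square root theorem of Stoer and Wechs, for problems in standard form, to varying $P_0$ matrices and weights. Section 6 returns to repelling paths for strictly feasible data. There we identify the limit under arbitrary first order perturbations and decide between the rates $\mu^{-1}$ and $\mu^{-1/2}$. Some open questions close the paper.

## 2 Terms and Concepts

Let $U\in\mathbb R^{m\times n}$ with $n\ge1$, let $P(U,u)=\{x:Ux\le u\}$, and let $s(x)=u-Ux$ be the slack vector. The indices $1,\dots,m$ cover all rows, including implied equalities. A set subscript selects rows or coordinates, and $\overline I$ is the complement of $I$. We write $\sigma(\cdot)$ for support, $\mathcal N(\cdot)$ for null space, and $e$ for the vector of ones. Multipliers are row vectors. An unmarked norm is the Euclidean norm or its operator norm.

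The data $(U,u)$ are *admissible* if $P(U,u)$ is nonempty and bounded. They are *strictly feasible* if, in addition, $Ux<u$ has a solution. For admissible data, $U$ has rank $n$, and $yU=0$ for some $y>0$. There is also $c>0$ with $\max_iU_ih\ge c\|h\|$ for all $h$. This inequality holds with $c/2$ for nearby matrices, so the polytopes given by data near $(U,u)$ lie in one bounded set.

For admissible data, let $N$ index the slacks that are not identically zero on $P(U,u)$. Given a *weight vector* $w>0$, the *weighted center* $x(U,u,w)$ is the unique maximizer of $\sum_{i\in N}w_i\ln s_i(x)$ over $P(U,u)$, where $\ln0=-\infty$. It is characterized by $s_N>0$ and the existence of $y$ such that

$$Ux+s=u,\qquad yU=0,\qquad s_{\overline N}=0,\qquad y_is_i=w_i\quad(i\in N).\tag{1}$$

For nonempty $I\subseteq N$, the repelling path $x(\mu,U,u,I)$ is the center with weight $1+\mu$ on $I$ and weight 1 on $\overline I$. As in [5], $P^I(U,u)$ is the set of maximizers of $\sum_{i\in I}\ln s_i(x)$ over $P(U,u)$, and $\hat x(U,u,I)$ is its analytic center.

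A vector $h\ne0$ is an *elementary direction* if the rows of $U$ that vanish on $h$ have rank $n-1$. Up to scale there are finitely many, so we may define

$$\Gamma(U)=\max\left\{\frac{\|h\|}{|U_ih|}:h\text{ is elementary and }U_ih\ne0\right\}.$$

This is a variant of the circuit imbalance measure surveyed in [7].

A *positive circuit* of $U$ is a minimal nonempty support of a vector in the cone $\{y\ge0:yU=0\}$. Equivalently, $K$ is a positive circuit if $U_K$ has rank $|K|-1$ and its rows have a linear dependence with all coefficients positive. Let $y^K(U)$ be the vector in the cone with support $K$ and coordinate sum 1. These vectors span the extreme rays of the cone, so they generate it.

If every positive circuit of $U'$ is a positive circuit of $U$, we set

$$\eta(U,U')=\max\left\{\left|\ln\frac{y_i^K(U)}{y^K_i(U')}\right|:K\text{ is a positive circuit of }U',\ i\in K\right\}.$$

A sequence $\{U^k\}\to U$ is *circuit preserving* if, for all large $k$, every positive circuit of $U^k$ is a positive circuit of $U$. A constant sequence has this property, and $\eta(U,U)=0$.

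## 3 Hierarchies and Limiting Properties of Weighted Centers

The limit of the normalized weights does not determine the limit of the centers. Take the unit square, with inequalities in the order

$$-x_1\le0,\qquad -x_2\le0,\qquad x_1\le1,\qquad x_2\le1.$$

Its weighted center is $\left(\frac{w_1}{w_1+w_3},\frac{w_2}{w_2+w_4}\right)$. As $\mu\to\infty$, the weights $(\mu,1,1,1)$, $(\mu^2,\mu,1,2\mu)$ and $(\mu^2,1,1,\mu)$ all concentrate on the first inequality. Their centers tend to $(1,\frac12)$, $(1,\frac13)$ and $(1,0)$, respectively. We therefore need to record the relative sizes of the lighter weights.

**Definition.** A *hierarchy* $\omega$ is an ordered partition of $\{1,\dots,m\}$ into levels $I_1,\dots,I_r$, together with positive weights $\omega_1,\dots,\omega_m$. Empty levels are omitted, and scaling the weights of a level by a common factor leaves the hierarchy unchanged.

A weight vector is a hierarchy with one level. To define the center of a general hierarchy, put $P_0=P(U,u)$. For $l=1,\dots,r$, let $N_l$ consist of those $i\in I_l$ for which $s_i$ is not identically zero on $P_{l-1}$, and set

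$$f_l(x)=\sum_{i\in N_l}\omega_i\ln s_i(x),\qquad P_l=\operatorname{argmax}\{f_l(x):x\in P_{l-1}\}.$$

Strict concavity shows that $P_l$ is a nonempty polytope, obtained from $P_{l-1}$ by fixing $s_{I_l}$. Since $U$ has rank $n$, the set $P_r$ is a single point, which we denote by $x(U,u,\omega)$. The levels $I,\overline I$ with unit weights give $\hat x(U,u,I)$. The same construction defines the Nash bargaining solution of a weighted hierarchy [18].

Define the ratio $\omega_i:\omega_j$ to be $\omega_i/\omega_j$ if $i$ and $j$ share a level, $\infty$ if $i$ is in an earlier level, and $0$ if $i$ is in a later one. For each nonempty index set $C$, let

$$v_i^C(\omega)=\min_{j\in C}\sqrt{\omega_i:\omega_j}\quad(i\in C),\qquad\text{and set}\qquad d(\omega,\omega')=\max_C\|v^C(\omega)-v^C(\omega')\|.$$

The coordinates of $v^C$ lie in $[0,1]$, and at least one equals 1. For a weight vector, $v_i^C(w)=\sqrt{w_i/\max_{j\in C}w_j}$.

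The first lemma collects the properties of the set $\mathcal H$ of hierarchies. As a topological space, $\mathcal H$ is the familiar space of conditional probability systems [14].

**Lemma 3.1** *The space $(\mathcal H,d)$ is a compact metric space in which the weight vectors are dense. A sequence of weight vectors converges in $\mathcal H$ if, and only if, every ratio $w_i^k/w_j^k$ converges in $[0,\infty]$. The limit has these limiting ratios. If $\omega$ and $\omega'$ have the same levels and $|\ln(\omega_i'/\omega_i)|\le\eta$ for all $i$, then*

$$d(\omega,\omega')\le\sqrt m\,\eta.\tag{2}$$

**Proof:** The ratios determine the hierarchy, and each $v^C$ is a continuous function of them. Conversely, $\omega_i:\omega_j=(v_i^C/v_j^C)^2$ for $C=\{i,j\}$, where one of the two coordinates is 1. Thus $d$ is a metric, and convergence in $d$ is convergence of the ratios.

Suppose the ratios of $w^k$ converge. The relation $\lim w_i^k/w_j^k>0$ is complete and transitive. Its ordered equivalence classes, weighted by the limiting ratios, form a hierarchy to which $w^k$ converges. Every hierarchy arises in this way, from $w_i^k=k^{-l}\omega_i$ for $i\in I_l$. Every sequence of weight vectors has a subsequence with convergent ratios, and together with density this gives compactness.

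Under the last hypothesis, corresponding coordinates of $v^C(\omega)$ and $v^C(\omega')$ are either both zero, or lie in $(0,1]$ with logarithms at most $\eta$ apart. They therefore differ by at most $\eta$. ■

The next lemma identifies the limit for a fixed matrix. As in classical arguments for the central path (see [15]), we test the Lagrange conditions against the difference between a cluster point and the proposed limit. Here this is done once for each level.

**Lemma 3.2** *Let $(U,u)$ be admissible, let $\{u^k\}\to u$ with each $(U,u^k)$ strictly feasible, and let the weight vectors $w^k$ converge to $\omega\in\mathcal H$. Then $\{x(U,u^k,w^k)\}\to x(U,u,\omega)$.*

**Proof:** The centers are bounded, so it suffices to consider a subsequence on which they converge, say to $\bar x\in P_0$. Their slacks $s^k>0$ converge to $\bar s=s(\bar x)$. Let $\hat x=x(U,u,\omega)$ and $\hat s=s(\hat x)$. Since $\hat s-\bar s=U(\bar x-\hat x)$, conditions (1) give

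$$\sum_{i=1}^m w_i^k\,\frac{\hat s_i-\bar s_i}{s_i^k}=0.$$

Assume $\bar x\in P_{l-1}$, and scale $w^k$ so that $w_i^k\to\omega_i$ on $I_l$. The terms indexed by earlier levels or by $I_l\setminus N_l$ vanish, because both points lie in $P_{l-1}$. A term from a later level is nonnegative if $\bar s_i=0$, and tends to zero if $\bar s_i>0$. Hence

$$\limsup_{k\to\infty}\sum_{i\in N_l}w_i^k\,\frac{\hat s_i-\bar s_i}{s_i^k}\le0.$$

We have $\hat s_{N_l}>0$. A term of this sum with $\bar s_i=0$ would tend to $+\infty$, while those with $\bar s_i>0$ converge. So $\bar s_{N_l}>0$, and concavity yields

$$f_l(\hat x)-f_l(\bar x)\le\sum_{i\in N_l}\omega_i\frac{\hat s_i-\bar s_i}{\bar s_i}\le0.$$

Thus $\bar x\in P_l$. By induction, $\bar x\in P_r=\{\hat x\}$. ■

To obtain a bound we use Rockafellar's conformal decomposition [20], stated here for the range of $U$.

**Lemma 3.3** *If $U$ has rank $n$, every $z\in\mathbb R^n$ is a sum of at most $n$ elementary directions $h$, each satisfying $(U_ih)(U_iz)>0$ whenever $U_ih\ne0$. In particular, $|U_ih|\le|U_iz|$ for all $i$.*

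Bounding the pieces of this decomposition is a standard route to proximity theorems [6, 10]. The difficulty here is that the derivatives of the barrier have no bounds that are uniform in the weights. Identity (3) below avoids the need for such bounds.

**Lemma 3.4** *Let $(U,u)$ and $(U,u')$ be strictly feasible, and let $w,w'$ be weight vectors. Let $x=x(U,u,w)$ and $x'=x(U,u',w')$ have slacks $s$ and $s'$, and put $R=\max\{\|s\|_\infty,\|s'\|_\infty\}$. Then*

$$\|x'-x\|\le n\,\Gamma(U)\left(\|u'-u\|_\infty+2R\,d(w,w')\right).$$

**Proof:** Write $\varepsilon=\|u'-u\|_\infty$ and $d=d(w,w')$. Decompose $x-x'$ by Lemma 3.3, and let $h$ be one of the pieces. Put

$$g=Uh,\qquad C=\sigma(g),\qquad \gamma=\min_{i\in C}|g_i|.$$

Since $\|h\|\le\Gamma(U)\gamma$, it is enough to prove $\gamma\le\varepsilon+2Rd$. We may assume $\gamma>\varepsilon$, and we set $\lambda=1-\varepsilon/\gamma$.

From $s'-s=U(x-x')+(u'-u)$ we obtain, for $i\in C$,

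$$\operatorname{sign}(g_i)(s_i'-s_i)\ge|g_i|-\varepsilon\ge\lambda|g_i|.$$

Therefore $\lambda g_i=\theta_i(s_i'-s_i)$ for some $\theta_i\in(0,1]$.

Let $v=v^C(w)$ and $v'=v^C(w')$. Multiply the equation $yU=0$ for each center by $h$, and divide by the largest weight in $C$. This gives

$$\sum_{i\in C}\frac{v_i^2g_i}{s_i}=0=\sum_{i\in C}\frac{(v_i')^2g_i}{s_i'}.$$

Subtract these equations, substitute for $g_i$, and apply the identity

$$(s_i'-s_i)\left(\frac{v_i^2}{s_i}-\frac{(v_i')^2}{s_i'}\right)=\frac{(v_is_i'-v_i's_i)^2}{s_is_i'}-(v_i-v_i')^2.\tag{3}$$

The result is

$$\sum_{i\in C}\theta_i\frac{(v_is_i'-v_i's_i)^2}{s_is_i'}=\sum_{i\in C}\theta_i(v_i-v_i')^2\le d^2.$$

Choose $j\in C$ with $v_j=1$. Then $\sqrt{\theta_j}\,|s_j'-v_j's_j|\le Rd$ and $|1-v_j'|\le d$. Since $\theta_j\le\sqrt{\theta_j}\le1$,

$$\gamma-\varepsilon=\lambda\gamma\le\lambda|g_j|=\theta_j|s_j'-s_j|\le\theta_j|s_j'-v_j's_j|+|1-v_j'|s_j\le2Rd.\qquad■$$

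The last step absorbs a change of the matrix into changes of the right-hand side and the weights.

**Lemma 3.5** *Let $(U,u)$ be admissible and $(U',u')$ strictly feasible, and suppose every positive circuit of $U'$ is a positive circuit of $U$. For a weight vector $w'$, let $x'=x(U',u',w')$ have slack $s'$, and put $\tilde u=Ux'+s'$. Then $x'=x(U,\tilde u,\tilde w)$ for a weight vector $\tilde w$ with $d(w',\tilde w)\le\sqrt m\,\eta(U,U')$.*

**Proof:** The multipliers $y_i'=w_i'/s_i'$ satisfy $y'>0$ and $y'U'=0$. Write $y'=\sum_K\lambda_Ky^K(U')$ with $\lambda_K\ge0$, and set $\tilde y=\sum_K\lambda_Ky^K(U)$. Then $\tilde yU=0$. Termwise comparison shows that $\tilde y>0$ and $|\ln(\tilde y_i/y_i')|\le\eta(U,U')$. With $\tilde w_i=\tilde y_is_i'$, the triple $(x',s',\tilde y)$ satisfies (1) for $(U,\tilde u,\tilde w)$. Inequality (2) finishes the proof. ■

These lemmas combine to give the first main result.

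**Theorem 3.1** *Let $(U,u)$ and $(U',u')$ be admissible, and suppose every positive circuit of $U'$ is a positive circuit of $U$. For any $\omega,\omega'\in\mathcal H$, let $x=x(U,u,\omega)$ and $x'=x(U',u',\omega')$, and put $R=\max\{\|u-Ux\|_\infty,\|u'-U'x'\|_\infty\}$. Then*

$$\|x'-x\|\le n\,\Gamma(U)\Big(\|u'-u-(U'-U)x'\|_\infty+2R\big(d(\omega,\omega')+\sqrt m\,\eta(U,U')\big)\Big).\tag{4}$$

**Proof:** First suppose that the data are strictly feasible and the hierarchies are weight vectors. Apply Lemma 3.4 to $(U,u,\omega)$ and the triple $(U,\tilde u,\tilde w)$ from Lemma 3.5. Since $\tilde u=u'-(U'-U)x'$, the triangle inequality for $d$ gives (4).

In general, use the strictly feasible right-hand sides $u+e/k$ and $u'+e/k$, and choose weight vectors converging to $\omega$ and $\omega'$. By Lemma 3.2 the centers converge to $x$ and $x'$, so (4) passes to the limit. ■

**Corollary 3.1.1** *Let $\{(U^k,u^k)\}\to(U,u)$, with all data admissible and $\{U^k\}$ circuit preserving. There is a constant $c$ such that, for all large $k$ and all $\omega,\omega'\in\mathcal H$,*

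$$\|x(U^k,u^k,\omega')-x(U,u,\omega)\|\le c\left(\|U^k-U\|+\|u^k-u\|+d(\omega,\omega')\right).$$

*In particular, if all ratios of the weight vectors $w^k$ converge in $[0,\infty]$, then $x(U^k,u^k,w^k)$ converges to $x(U,u,\omega)$, where $\omega$ is the limiting hierarchy.*

**Proof:** The centers and slacks are uniformly bounded for large $k$, so only $\eta$ needs attention. For a positive circuit $K$ of $U$, the nonzero part of $y^K(U)$ solves $y_K[U_K\;\;e]=[0\;\;1]$, and $[U_K\;\;e]$ has full row rank. Suppose $K$ is also a positive circuit of $U^k$. Cramer's rule on a nonsingular submatrix of order $|K|$ gives $\|y^K(U^k)-y^K(U)\|=O(\|U^k-U\|)$. Hence $\eta(U,U^k)=O(\|U^k-U\|)$. ■

Specializing to two levels gives a quantitative form of the limit theorem of [5].

**Corollary 3.1.2** *Let $(U,u)$ be admissible, and let $R$ be the largest value of any slack on $P(U,u)$. For every $\mu\ge0$,*

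$$\|x(\mu,U,u,I)-\hat x(U,u,I)\|\le2n\,\Gamma(U)\,R\,\sqrt{\frac{m-|I|}{1+\mu}}.$$

**Proof:** Compare the repelling weights with the hierarchy having levels $I,\overline I$ and unit weights. If $C$ misses $I$, their vectors $v^C$ agree. Otherwise they agree on $C\cap I$ and differ by $(1+\mu)^{-1/2}$ in each remaining coordinate. Now apply (4). ■

## 4 Sharpness of the Limit Theorem

We examine the rate, the constant, and the two convergence conditions in turn.

For the rate, let $n=1$, let $x\le1$ and $-x\le1$ be repelling, and add $q$ copies of $-x\le0$. The repelling path is

$$x(\mu)=\sqrt{\frac{q}{q+2(1+\mu)}}\to0.$$

Here $\Gamma(U)=1$ and $R=2$, so Corollary 3.1.2 is accurate to within a factor of 7 whenever $1+\mu\ge q$. Its dependence on both $\mu$ and $m-|I|$ is therefore best possible.

For every matrix $U$ of a polytope, the factor $n\Gamma(U)$ in (4) cannot be replaced by a number below $\Gamma(U)$. To see this, let $h$ and $i$ attain the maximum defining $\Gamma(U)$. Let $B$ consist of $i$ and $n-1$ independent rows that vanish on $h$, and take $p>0$ with $pU=0$. Set $u_B=0$ and $u_{\overline B}=e$, and use a hierarchy whose first level is $\overline B$ with weights $p_{\overline B}$. The gradient of $f_1$ at the vertex $0$ is $p_BU_B$, which is interior to the normal cone. The center is thus this vertex, and it follows the vertex under small changes of $u$. Adding $\varepsilon U_ih$ to $u_i$ moves it by $\varepsilon h$.

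The condition on the weights is necessary in the following sense.

**Theorem 4.1** *Let $m\ge4$, and let $\{w^k\}$ be weight vectors. The centers $x(U,u,w^k)$ converge for all admissible data with $m$ rows if, and only if, all ratios $w_i^k/w_j^k$ converge in $[0,\infty]$.*

**Proof:** Sufficiency is contained in Corollary 3.1.1. For necessity, take the product of $[0,1]$ and a simplex with $m-2$ facets, with rows $i$ and $j$ expressing $x_1\ge0$ and $x_1\le1$. The first coordinate of the center is $w_i^k/(w_i^k+w_j^k)$. ■

For equal weights, [5] obtains continuity in the data from a rank condition on the implied equalities. That condition is vacuous for strictly feasible data. Uniformity in the weights requires more, and circuit preservation is exactly what it requires.

**Theorem 4.2** *Let $(U,u)$ be strictly feasible, and let $\{(U^k,u^k)\}\to(U,u)$. Then*

$$\sup_{w>0}\|x(U^k,u^k,w)-x(U,u,w)\|\to0\tag{5}$$

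*if, and only if, $\{U^k\}$ is circuit preserving.*

**Proof:** The data $(U^k,u^k)$ are strictly feasible for large $k$, and sufficiency follows from Corollary 3.1.1.

Assume (5). By Theorem 3.1 each of the two centers is continuous on $\mathcal H$, so the supremum may be taken over $\mathcal H$. Let $K$ be a positive circuit of $U^k$ along a subsequence. As there are finitely many index sets, it suffices to show that $K$ is a positive circuit of $U$. Passing to a further subsequence, we may assume that $\mathcal N(U_K^k)$ converges to a subspace $\mathcal V\subseteq\mathcal N(U_K)$ of dimension $n-|K|+1$.

Put $y^k=y^K(U^k)$ and $s^k(x)=u^k-U^kx$. Choose $p^k>0$ with $p^kU^k=0$, and fix $z$ with $Uz<u$. For any $z'$ with $Uz'<u$ and for large $k$, let $\omega^k(z')$ have levels $K,\overline K$ and weights

$$y_i^ks_i^k(z')\quad(i\in K),\qquad p_i^ks_i^k(z)\quad(i\in\overline K).$$

For the data $(U^k,u^k)$, the gradient of $f_1$ at $z'$ is $-y^kU^k=0$. Hence

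$$x(U^k,u^k,\omega^k(z'))\in P_1=P(U^k,u^k)\cap\left(z'+\mathcal N(U_K^k)\right).\tag{6}$$

The gradient of $\sum_{i\in\overline K}p_i^ks_i^k(z)\ln s_i^k(x)$ at $x=z$ is $p_K^kU_K^k$, which vanishes on $\mathcal N(U_K^k)$. It follows that $x(U^k,u^k,\omega^k(z))=z$.

By (5), the points $x(U,u,\omega^k(z))$ converge to $z$, so for large $k$ all their slacks are positive. Each maximizes a positively weighted sum of $\ln s_i$, $i\in K$, over $P(U,u)$. Setting the gradient to zero gives a dependence among the rows of $U_K$ with all coefficients positive.

It remains to find the rank of $U_K$. Let $h\in\mathcal N(U_K)$ be small enough that $z'=z+h$ satisfies $Uz'<u$. Then $s_i^k(z')/s_i^k(z)\to1$ for $i\in K$, so $d(\omega^k(z'),\omega^k(z))\to0$ by (2). Theorem 3.1 gives $x(U,u,\omega^k(z'))\to z$, and (5) then gives $x(U^k,u^k,\omega^k(z'))\to z$. By (6), $h\in\mathcal V$. Thus $\mathcal N(U_K)=\mathcal V$, and $U_K$ has rank $|K|-1$. ■

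## 5 Limiting Behavior along Analytic Arcs

We now drop circuit preservation and ask instead that the data move analytically.

**Definition.** An *analytic arc* is a triple $(U(t),u(t),w(t))$ that is real analytic in a neighborhood of $t=0$, with $(U(t),u(t))$ admissible for small $t\ge0$ and $w(t)>0$ for small $t>0$.

The *order* of a nonzero series in fractional powers of $t$ is its smallest exponent. All Laurent series below have finitely many negative powers. The first lemma is standard, and we include its short proof.

**Lemma 5.1** *Let $\phi$ be a real valued semialgebraic function. Let $\alpha(t)$ be real analytic near $0$ and lie in the domain of $\phi$ for small $t>0$. Then, for some positive integer $p$, $\phi(\alpha(\tau^p))$ is given by a convergent real Laurent series for small $\tau>0$.*

**Proof:** The graph $\xi=\phi(\alpha(t))$ is described by the signs of finitely many polynomials in $\xi$ with coefficients analytic in $t$. Discard those that are identically zero. At each point of the graph one of the others vanishes, since otherwise nearby values of $\xi$ would also lie on the graph. By the Newton–Puiseux theorem, their real roots for small $t>0$ form finitely many branches, each a convergent Puiseux series. Each polynomial has constant sign along each branch for small $t$. The graph is therefore one of these branches. ■

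The next lemma is a form of Varchenko's theorem [23] that a product of positive powers of real affine functions has only real critical points.

**Lemma 5.2** *Let $U$ be real with rank $n$, let $u$ be real, and let $N$ be any index set. Suppose the numbers $w_i$, $i\in N$, are all positive or all negative. Then $x$ and $s$ are real in every complex solution $(x,s,y)$ of (1).*

**Proof:** We have $\operatorname{Im}s=-U\operatorname{Im}x$ and $(\operatorname{Im}y)U=0$. Since $s_{\overline N}=0$ and $y_i=w_i/s_i$ on $N$,

$$0=(\operatorname{Im}y)(\operatorname{Im}s)=-\sum_{i\in N}w_i\frac{(\operatorname{Im}s_i)^2}{|s_i|^2}.$$

So $\operatorname{Im}s=0$, and the rank condition gives $\operatorname{Im}x=0$. ■

Reality of all conjugates restricts the exponents of a Puiseux series. This idea underlies a known proof of Rellich's theorem on polynomials with real roots (see [13]). Applied to (1), it gives the second main result.

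**Theorem 5.1** *Along any analytic arc, the weighted center has a convergent expansion*

$$x(U(t),u(t),w(t))=\sum_{j=0}^\infty a_jt^{j/2}\qquad\text{for small }t>0.$$

*Furthermore:*

1. *Only integer powers of $t$ occur if, and only if, every slack of the center that is not identically zero has integer order.*
2. *Only integer powers of $t$ occur if the orders of $w_1(t),\dots,w_m(t)$ all have the same parity.*

**Proof:** Among the multipliers in (1), select the one of least norm. By the Tarski–Seidenberg theorem, $(x,s,y)$ is then a semialgebraic function of $(U,u,w)$. Lemma 5.1 provides one $p$ for which all its coordinates are convergent real Laurent series in $\tau$, where $t=\tau^p$. The set $N=\sigma(s)$ is constant for small $\tau>0$. The centers are bounded, so

$$x=\sum_{k\ge0}c_k\tau^k,\qquad c_k\in\mathbb R^n.$$

By the identity theorem, equations (1) hold for all small complex $\tau\ne0$.

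Let $\zeta=\exp(\pi\sqrt{-1}/p)$, and take $\tau=\zeta^2\rho$ with $\rho>0$ small. Then $t=\rho^p>0$, and Lemma 5.2 gives

$$0=\operatorname{Im}x=\sum_{k\ge0}c_k\sin(2\pi k/p)\rho^k.$$

Hence $c_k=0$ unless $2k/p$ is an integer. This proves the expansion.

Necessity in statement 1 follows from $s=u-Ux$. For sufficiency, take $\tau=\zeta^2\rho$ again. Here $x=\sum_j(-1)^ja_jt^{j/2}$, and the slacks are changed by the same reversal of the sign of $\sqrt t$. A slack of integer order keeps its leading term, so $s_N>0$ for small $\rho$. Replacing $y$ by its real part, we obtain a real solution of (1) with $s_N>0$. The center is unique, so $\sum_j(-1)^ja_jt^{j/2}=\sum_ja_jt^{j/2}$, and the odd coefficients vanish.

For statement 2, take $\tau=\zeta\rho$, so that $t=-\rho^p$. The data are real, $U(t)$ still has rank $n$, and the parity assumption gives all weights the same sign. Lemma 5.2 yields $c_k\sin(\pi k/p)=0$ for all $k$. Thus $c_k=0$ unless $p$ divides $k$. ■

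**Corollary 5.1.1** *Along any analytic arc, the weighted center converges as $t\to0^+$, with error $O(\sqrt t)$. If the weights are constant, it agrees for small $t>0$ with a function that is analytic at $0$.*

The limit need not be the center of the data at $t=0$, as the discontinuity example in [5, §3] shows. The corollary says that, despite such a jump, the center with constant weights has one-sided limits for its derivatives of every order.

The argument also applies to complementarity problems. A square matrix $Q$ is a $P_0$ *matrix* if its principal minors are nonnegative. This class strictly contains the sufficient matrices. Fiedler and Pták [8] showed that, for such a matrix and any real $z\ne0$, there is an index $i$ with $z_i\ne0$ and $z_i(Qz)_i\ge0$.

**Theorem 5.2** *Let $Q(t)$, $q(t)$ and $w(t)$ be real analytic near $0$. Suppose that, for small $t>0$, $Q(t)$ is a $P_0$ matrix, $w(t)>0$, and the equations*

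$$x_i\,(Q(t)x+q(t))_i=w_i(t)\qquad\text{for all }i$$

*have a solution $x>0$. Then this positive solution is unique, and it is a convergent Laurent series in $\sqrt t$ for small $t>0$. If it is bounded, it is a power series in $\sqrt t$.*

**Proof:** If $z=x-x'$ for two positive solutions, then $z_i(Qz)_i=-w_iz_i^2/(x_ix_i')$ for all $i$. If $z=\operatorname{Im}x$ for a complex solution, then $z_i(Qz)_i=-w_iz_i^2/|x_i|^2$ for all $i$. In both cases the property just quoted forces $z=0$.

The positive solution is therefore a semialgebraic function of $(Q,q,w)$, and Lemma 5.1 expands it as $\sum_kc_k\tau^k$ with $t=\tau^p$. At $\tau=\zeta^2\rho$, with $\zeta$ as above, this series is a complex solution for $t=\rho^p$, so it is real. Hence $c_k=0$ unless $2k/p$ is an integer. Boundedness excludes negative powers. ■

## 6 Effects of Perturbations on Repelling Paths

When circuits are not preserved, Theorem 5.1 supplies a limit without identifying it. We now identify it for repelling weights and first order perturbations, which need not be analytic. Throughout this section $(U,u)$ is strictly feasible. We put $t=1/(1+\mu)$ and scale the weights to be 1 on $I$ and $t$ on $\overline I$.

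Let $X=P^I(U,u)$, and let $s_I^*$ be the constant value of $s_I$ on $X$. The multipliers of the problem defining $X$ form the nonempty set

$$Y=\{y\ge0:yU=0,\ \ y_i=1/s_i^*\ (i\in I),\ \ y_js_j(x)=0\ (j\in\overline I,\ x\in X)\}.$$

Let $J$ contain the indices $j\in\overline I$ with $s_j>0$ somewhere on $X$, and let $L$ contain those with $y_j>0$ somewhere on $Y$. These sets are disjoint, and we call $I$ *strictly complementary* if $J\cup L=\overline I$. By convexity, the sets

$$X^0=\{x\in X:s_J(x)>0\}\qquad\text{and}\qquad Y^0=\{y\in Y:y_L>0\}$$

are nonempty.

For linear programs, perturbing the cost and right-hand side is known to shift the limiting center [11, 16]. Perturbing the matrix couples the primal and dual shifts.

**Theorem 6.1** *Let $(U,u)$ be strictly feasible, let $t^k\to0^+$, and let $(U^k,u^k)=(U,u)+t^k(\Delta^k,\delta^k)$, where $\{(\Delta^k,\delta^k)\}\to(\Delta,\delta)$. Let $x^k$ and $y^k$ be the center and multipliers of $(U^k,u^k)$ for weight 1 on $I$ and weight $t^k$ on $\overline I$. Then $(x^k,y^k)$ converges to the unique saddle point, maximizing over $x\in X^0$ and minimizing over $y\in Y^0$, of*

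$$\Phi(x,y)=\sum_{j\in J}\ln s_j(x)-\sum_{j\in L}\ln y_j+y(\delta-\Delta x).$$

**Proof:** Let $s^k=u^k-U^kx^k$, and fix $z$ with $Uz<u$. For large $k$ we have $y^k>0$ and $y^k(u^k-U^kz)=y^ks^k\le m$. Hence $(x^k,y^k)$ is bounded. Pass to a subsequence with limit $(\bar x,\bar y)$, and put $\bar s=s(\bar x)$. The limit of (1) is the Karush–Kuhn–Tucker system of the concave problem defining $X$, so $\bar x\in X$ and $\bar y\in Y$.

For $x\in X$, the vector $s(x)-\bar s=-U(x-\bar x)$ is supported on $J$. Multiply it by $y^k$, and use $y^kU=-t^ky^k\Delta^k$ and $y_j^k=t^k/s_j^k$. This gives

$$\sum_{j\in J}\frac{s_j(x)-\bar s_j}{s_j^k}=y^k\Delta^k(x-\bar x).\tag{7}$$

For $y\in Y$, the vector $y-\bar y$ is supported on $L$. It satisfies $(y-\bar y)U=0$ and $(y-\bar y)u=(y-\bar y)\bar s=0$. Multiplying it by $s^k=u-Ux^k+t^k(\delta^k-\Delta^kx^k)$ gives

$$\sum_{j\in L}\frac{y_j-\bar y_j}{y_j^k}=(y-\bar y)(\delta^k-\Delta^kx^k).\tag{8}$$

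The right sides of (7) and (8) are bounded. Taking $x\in X^0$ and $y\in Y^0$ shows that $\bar s_J>0$ and $\bar y_L>0$, since otherwise a left side would tend to $+\infty$. In the limit, (7) and (8) say that the derivatives of $\Phi$ at $(\bar x,\bar y)$ vanish along $X$ and along $Y$.

The coordinates $s_J$ determine a point of $X$, and the coordinates $y_L$ determine a point of $Y$. So $\Phi$ is strictly concave in $x$ and strictly convex in $y$, and $(\bar x,\bar y)$ is its only saddle point. All cluster points therefore coincide. ■

If $\Delta=0$, the variables separate and the limit is $\hat x(U,u,I)$. For an example with $\Delta\ne0$, take the unit square with $I=\{1\}$ and tilt the first inequality to $-x_1-tx_2\le0$. This creates the positive circuit $\{1,3,4\}$. The limit maximizes $\ln x_2+\ln(1-x_2)+x_2$ on the edge $x_1=1$, so it moves from $(1,\frac12)$ to $\left(1,\frac{\sqrt5-1}{2}\right)$.

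For fixed data we obtain a dichotomy like the one Stoer and Wechs [22] found for complementarity problems.

**Corollary 6.1.1** *Let $(U,u)$ be strictly feasible. If $I$ is strictly complementary, then $x(\mu,U,u,I)$ is a convergent power series in $1/(1+\mu)$ for large $\mu$. Otherwise, $\sqrt\mu\,\big(x(\mu,U,u,I)-\hat x(U,u,I)\big)$ converges to a nonzero vector.*

**Proof:** Apply Theorem 6.1 with no perturbation. The slack $s_j$ has order 0 in $t$ for $j\in I\cup J$. Since $s_jy_j=t$ on $\overline I$, it has order 1 for $j\in L$. For any other $j$, both $s_j$ and $y_j$ tend to zero, so the order of $s_j$ lies strictly between 0 and 1. By Theorem 5.1 it equals $\frac12$. If there is no such $j$, statement 1 of that theorem applies. If there is one, then $a_1\ne0$. ■

For a fixed lower dimensional polytope, the corollary applies after passing to coordinates on its affine hull and deleting the implied equalities. In particular, suppose $I$ indexes the inequalities of a semi-prime representation in the sense of [5]. The limit is then the prime analytic center, which lies in the relative interior, so the path reaches it with error $O(1/\mu)$.

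## 7 Avenues for Further Research

The results above leave several questions open.

1. We have identified the limit along an analytic arc when circuits are preserved, and in the setting of Theorem 6.1. Is it always determined by a finite sequence of saddle point problems?

2. The space $\mathcal H$ serves all polytopes with $m$ inequalities at once, and by Theorem 4.1 no smaller compactification does when $m\ge4$. Which hierarchies can be identified with each other when the matrix is fixed?

3. The factor $n\Gamma(U)$ in (4) is within a factor $n$ of the best possible. We do not know the optimal constant for a given matrix.

4. Theorem 5.1 gives no radius of convergence. A lower bound in terms of the data would help in designing methods that extrapolate in $\sqrt t$.
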